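# A SHORT CONVERGENCE PROOF FOR DUAL-VARIABLE ALGORITHMS FOR THE MULTIPLE-SET SPLIT COMMON FIXED-POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the weak convergence theorem of Zhao, Hou and Zong for their cyclic algorithm with a dual variable. The setting is a consistent multiple-set split common fixed-point problem of averaged operators in real Hilbert spaces, with their conditions on the step sizes. The dual update is written as a convex combination of two points, and the main estimate then follows from the convexity of the squared norm. The same estimate covers their two mixed cyclic and parallel algorithms. It also weakens their restriction $s\le\frac12$ on the averagedness constant of the operators in the domain space to $s(2-\lambda)<1$, where $\lambda\in(0,1]$ is the parameter of the algorithm.

**Keywords.** Split common fixed-point problem; Split feasibility problem; Averaged operators; Dual variable; Weak convergence.

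**2010 Mathematics Subject Classification.** 47H09, 47J25, 90C25.

## 1. INTRODUCTION

Many inverse problems, among them treatment planning in radiation therapy, impose convex constraints both on an unknown and on its image under a linear map [1, 2]. Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. For nonempty closed convex sets $C_i\subset H_1$ and $Q_j\subset H_2$, the multiple-set split feasibility problem (MSFP) of Censor et al. [1] asks for

$$x^*\in\bigcap_{i=1}^pC_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rQ_j.\tag{1.1}$$

The case $p=r=1$ goes back to Censor and Elfving [3]. Its best-known method of solution is the CQ algorithm of Byrne [4],

$$x_{k+1}=P_C\big(x_k-\gamma A^*(I-P_Q)Ax_k\big),$$

in which $P_C,P_Q$ are the metric projections and $A^*$ is the adjoint of $A$.

Replacing the sets by the fixed point sets of operators $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$ leads to the multiple-set split common fixed-point problem (MSCFP), which asks for

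$$x^*\in\bigcap_{i=1}^pF(U_i)\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^rF(T_j).\tag{1.2}$$

Censor and Segal [5] initiated its study for directed operators. For that class, Wang and Xu [6] analysed the iteration

$$x_{k+1}=U_{i(k)}\big(x_k-\gamma A^*(I-T_{j(k)})Ax_k\big)\tag{1.3}$$

with cyclic indices $i(k),j(k)$, and Tang and Liu [7] treated parallel and mixed versions. Wang and Cui [8] gave a simple convergence proof for a cyclic method with demicontractive operators.

Chen, Huang and Zhang [9] introduced a primal-dual fixed point method for convex minimization, and Zhao and Zong [10] carried its dual variable over to the split feasibility problem. Zhao, Hou and Zong [11] then added this variable, with a parameter $\lambda\in(0,1]$, to (1.3) and to two mixed iterations. For consistent problems and suitable step sizes and weights, they proved weak convergence when the $T_j$ are averaged and the $U_i$ are $s$-averaged with $s\le\frac12$. Their proof expands inner products and removes a cross term between consecutive dual iterates by a three-point identity. The analysis of the underlying primal-dual method by Li and Yan [12] follows the same pattern. For one of the mixed algorithms, [11] requires a second chain of estimates.

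Our purpose is to prove these theorems more simply. The dual variable splits the intermediate iterate into two points, of which that iterate is the weighted mean. The algorithm applies $U_{i(k)}$ to one of the two points and takes the same mean again. The main estimate is therefore an instance of convexity, and no cross term arises. The second mean already occurs in [11, (4.11)–(4.12)], where it is used only after the main estimate has been established. What we add is that the two means together yield that estimate and make any further one unnecessary. A related idea, with a random choice between applying and skipping an operator, underlies the ProxSkip method [13].

Section 2 proves the three facts about averaged operators that we need. Section 3 contains the proof of the main theorem of [11], under the weaker condition $s(2-\lambda)<1$, and then determines the exact admissible range of $s$ for the cyclic algorithm. Section 4 treats both mixed algorithms at once.

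## 2. PRELIMINARIES

In a real Hilbert space $H$, the symbols $\to$ and $\rightharpoonup$ indicate strong and weak convergence, and $\omega_w(x_k)$ is the set of weak limits of subsequences of $\{x_k\}$. By weak sequential compactness, a bounded sequence converges weakly as soon as this set has at most one element. Expanding both sides shows that, for $a,b\in H$ and $\lambda\in[0,1]$,

$$\lambda\|a\|^2+(1-\lambda)\|b\|^2=\|\lambda a+(1-\lambda)b\|^2+\lambda(1-\lambda)\|a-b\|^2.\tag{2.1}$$

**Definition 2.1.** Let $\alpha\in(0,1)$. An operator $T:H\to H$ is *$\alpha$-averaged* if $T=(1-\alpha)I+\alpha S$, where $\|Sx-Sy\|\le\|x-y\|$ for all $x,y\in H$.

Such an operator is also $\alpha'$-averaged for every $\alpha'\in[\alpha,1)$: replace $S$ by $(1-\frac{\alpha}{\alpha'})I+\frac{\alpha}{\alpha'}S$.

The following facts are classical, the last being a case of Browder's demiclosedness principle [14]. We include their proofs.

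**Lemma 2.2.** *Let $T$ be $\alpha$-averaged and put $R=I-T$.*

*(i) $\|Rx-Ry\|^2\le2\alpha\langle x-y,Rx-Ry\rangle$ for all $x,y\in H$.*

*(ii) $\|Tx-q\|^2\le\|x-q\|^2-(\frac1\alpha-1)\|Rx\|^2$ for all $x\in H$ and $q\in F(T)$.*

*(iii) If $u_n\rightharpoonup u$ and $Ru_n\to0$, then $u\in F(T)$.*

*Proof.* For (i), expand $\|Sx-Sy\|^2\le\|x-y\|^2$ with $S=I-R/\alpha$. For (ii), expand $\|x-q-Rx\|^2$ and use (i) with $y=q$. For (iii), take $x=u_n$ and $y=u$ in (i). The left side tends to $\|Ru\|^2$ and the right side to $0$. $\square$

## 3. THE CYCLIC ITERATIVE ALGORITHM

We work under the standing hypotheses of [11].

**(A1)** The solution set $\Gamma$ of (1.2) is nonempty.

**(A2)** Each $U_i$ is $s_i$-averaged and each $T_j$ is $t_j$-averaged. We put $s=\max_is_i$ and $t=\max_jt_j$, so that all $U_i$ are $s$-averaged and all $T_j$ are $t$-averaged.

**(A3)** $0<\lambda\le1$, all $\gamma_k$ lie in $\big(0,\frac1{t\|A\|^2}\big)$, and

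$$0<\liminf_{k\to\infty}\gamma_k\le\limsup_{k\to\infty}\gamma_k<\frac1{t\|A\|^2}.$$

Write $i(k)=(k\bmod p)+1$ and $j(k)=(k\bmod r)+1$.

**Algorithm 3.1** ([11]). Starting from any $x_0,v_0\in H_1$, compute for $k\ge0$

$$\begin{cases}y_k=x_k-\gamma_kA^*(I-T_{j(k)})Ax_k,\\ v_{k+1}=(I-U_{i(k)})\big(y_k+(1-\lambda)v_k\big),\\ x_{k+1}=y_k-\lambda v_{k+1}.\end{cases}\tag{3.1}$$

The condition $s(2-\lambda)<1$ below holds whenever $s\le\frac12$, so the next result contains [11, Theorem 3.2].

**Theorem 3.2.** *Suppose that (A1)–(A3) hold and that $s(2-\lambda)<1$. Then the sequence $\{x_k\}$ of Algorithm 3.1 converges weakly to a point of $\Gamma$. In addition, $v_k\to0$, $x_{k+1}-x_k\to0$ and $Ax_{k+1}-Ax_k\to0$.*

*Proof.* Put

$$z_k=y_k+(1-\lambda)v_k,\qquad w_k=y_k-\lambda v_k,\qquad e_k=(I-T_{j(k)})Ax_k.$$

Then $z_k-w_k=v_k$ and, since $v_{k+1}=z_k-U_{i(k)}z_k$,

$$y_k=\lambda z_k+(1-\lambda)w_k,\qquad x_{k+1}=\lambda U_{i(k)}z_k+(1-\lambda)w_k.\tag{3.2}$$

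Fix $q\in\Gamma$. Convexity of $\|\cdot\|^2$, Lemma 2.2(ii) and (2.1), in this order, give

$$\begin{aligned}\|x_{k+1}-q\|^2&\le\lambda\|U_{i(k)}z_k-q\|^2+(1-\lambda)\|w_k-q\|^2\\&\le\lambda\|z_k-q\|^2+(1-\lambda)\|w_k-q\|^2-\lambda(\tfrac1s-1)\|v_{k+1}\|^2\\&=\|y_k-q\|^2+\lambda(1-\lambda)\|v_k\|^2-\lambda(\tfrac1s-1)\|v_{k+1}\|^2.\end{aligned}\tag{3.3}$$

By Lemma 2.2(i) for $T_{j(k)}$,

$$\begin{aligned}\|y_k-q\|^2&=\|x_k-q\|^2-2\gamma_k\langle Ax_k-Aq,e_k\rangle+\gamma_k^2\|A^*e_k\|^2\\&\le\|x_k-q\|^2-\delta\|e_k\|^2,\end{aligned}\tag{3.4}$$

where $\delta=\inf_k\gamma_k(\frac1t-\gamma_k\|A\|^2)>0$. Hence $E_k=\|x_k-q\|^2+\lambda(1-\lambda)\|v_k\|^2$ satisfies

$$E_{k+1}\le E_k-\sigma\|v_{k+1}\|^2-\delta\|e_k\|^2,\qquad\sigma=\lambda(\tfrac1s-2+\lambda)>0.\tag{3.5}$$

Thus $\{E_k\}$ converges, $v_k\to0$ and $e_k\to0$. Consequently $\lim_k\|x_k-q\|$ exists, and $\{x_k\}$ is bounded. Since $y_k-x_k=-\gamma_kA^*e_k\to0$, we also have $z_k-x_k\to0$, $x_{k+1}-x_k\to0$ and $Ax_{k+1}-Ax_k\to0$.

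We now show that $\omega_w(x_k)\subset\Gamma$. Let $x_{k_n}\rightharpoonup\bar x$. Because $x_{k+1}-x_k\to0$ and $z_k-x_k\to0$, both $x_{m_n}$ and $z_{m_n}$ converge weakly to $\bar x$ whenever $m_n-k_n$ is bounded. Given $i$, choose $m_n\in[k_n,k_n+p)$ with $i(m_n)=i$. Then $(I-U_i)z_{m_n}=v_{m_n+1}\to0$, so $\bar x\in F(U_i)$ by Lemma 2.2(iii). Given $j$, choose instead $m_n\in[k_n,k_n+r)$ with $j(m_n)=j$. Then $Ax_{m_n}\rightharpoonup A\bar x$ and $(I-T_j)Ax_{m_n}=e_{m_n}\to0$, so $A\bar x\in F(T_j)$.

It remains to apply Opial's argument [15]. If $\bar x,\tilde x\in\omega_w(x_k)$, then both lie in $\Gamma$, so

$$2\langle x_k,\bar x-\tilde x\rangle=\|x_k-\tilde x\|^2-\|x_k-\bar x\|^2+\|\bar x\|^2-\|\tilde x\|^2$$

converges. Computing its limit along the two subsequences gives $\langle\bar x,\bar x-\tilde x\rangle=\langle\tilde x,\bar x-\tilde x\rangle$, that is, $\bar x=\tilde x$. Therefore $\{x_k\}$ converges weakly to a point of $\Gamma$. $\square$

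Metric projections are $\frac12$-averaged, so the choice $s=t=\frac12$ recovers [11, Corollary 3.3].

**Corollary 3.3.** *Suppose that (1.1) has a solution and that (A3) holds with $t=\frac12$. With $U_i=P_{C_i}$ and $T_j=P_{Q_j}$, the sequence $\{x_k\}$ of Algorithm 3.1 converges weakly to a solution of (1.1), and $x_{k+1}-x_k\to0$, $Ax_{k+1}-Ax_k\to0$.*

**Remark 3.4.** The new step is the passage from (3.2) to (3.3), which replaces the computation (3.2)–(3.6) of [11]. Applying Lemma 2.2(iii) at $z_k$, where the operator is actually evaluated, also removes the residual estimate (3.13) there. Inequality (3.4) and the selection of indices within a cycle are standard and appear in [11]. The weight $\lambda(1-\lambda)$ in $E_k$ corresponds to the usual primal-dual metric [12]. The range $s(2-\lambda)<1$ is not stated in [11], although it can also be extracted from inequality (3.9) there by regrouping terms.

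The following complement is not needed for the theorems of [11]. It shows that the exact condition for the cyclic algorithm is $s(2-\lambda)\le1$.

**Proposition 3.5.** *Let $s\in(0,1)$ and $\lambda\in(0,1]$.*

*(i) Under (A1)–(A3), the conclusions of Theorem 3.2 also hold if $s(2-\lambda)=1$.*

*(ii) If $s(2-\lambda)>1$, there are data in $\mathbb R^2$ satisfying (A1)–(A3), and initial points, for which $\{x_k\}$ does not converge.*

*Proof.* (i) Here $\lambda<1$ and $\sigma=0$. Use (2.1) instead of convexity in the first line of (3.3). Since $U_{i(k)}z_k-w_k=v_k-v_{k+1}$, we obtain

$$E_{k+1}\le E_k-\lambda(1-\lambda)\|v_k-v_{k+1}\|^2-\delta\|e_k\|^2.$$

So $\{E_k\}$ converges, $\{x_k\}$ is bounded, $e_k\to0$ and $v_{k+1}-v_k\to0$. For each fixed $n$, (3.1) then gives $x_k-x_{k+n}-n\lambda v_k\to0$, whence

$$n\lambda\limsup_{k\to\infty}\|v_k\|\le2\sup_k\|x_k\|.$$

As $n$ is arbitrary, $v_k\to0$. The rest of the proof of Theorem 3.2 is unchanged.

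(ii) Take $H_1=H_2=\mathbb C\cong\mathbb R^2$, $p=r=1$, $A=T_1=I$ and $\gamma_k=1$. Since $1-\frac\lambda2>\frac1{2s}$, there is $\mu\ne1$ on the unit circle such that $c=\frac\lambda{1-\mu}+\frac{1-\lambda}\mu$ satisfies

$$\operatorname{Re}c=\tfrac\lambda2+(1-\lambda)\operatorname{Re}\mu\ge\tfrac1{2s}.$$

This inequality means that $|1-\frac1{sc}|\le1$. Hence $U_1x=x-x/c$ is $s$-averaged, and $\Gamma=\{0\}$. The sequences

$$x_k=y_k=\mu^k,\qquad v_k=\mu^{k-1}(1-\mu)/\lambda$$

satisfy $cv_{k+1}=y_k+(1-\lambda)v_k$ and $x_{k+1}=y_k-\lambda v_{k+1}$, so they solve (3.1). However, $|x_{k+1}-x_k|=|1-\mu|>0$ for all $k$. $\square$

## 4. THE MIXED CYCLIC AND PARALLEL ITERATIVE ALGORITHMS

The proof of Theorem 3.2 carries over to weighted averages of the operators, so a single algorithm suffices for both mixed methods of [11]. We use weights with the following property, a form of the intermittent control of Bauschke and Borwein [16].

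**(A4)** For each $k$, the numbers $\alpha_k^i,\beta_k^j$ are nonnegative and $\sum_{i=1}^p\alpha_k^i=\sum_{j=1}^r\beta_k^j=1$. There are $\varepsilon>0$ and an integer $N\ge1$ such that, for all $i,j$ and all sufficiently large $k$,

$$\max_{k\le m<k+N}\alpha_m^i\ge\varepsilon,\qquad\max_{k\le m<k+N}\beta_m^j\ge\varepsilon.$$

**Algorithm 4.1.** Starting from any $x_0,v_0\in H_1$, compute for $k\ge0$

$$\begin{cases}y_k=x_k-\gamma_k\sum_{j=1}^r\beta_k^jA^*(I-T_j)Ax_k,\\ v_{k+1}=\big(I-\sum_{i=1}^p\alpha_k^iU_i\big)\big(y_k+(1-\lambda)v_k\big),\\ x_{k+1}=y_k-\lambda v_{k+1}.\end{cases}\tag{4.1}$$

**Theorem 4.2.** *Suppose that (A1)–(A4) hold and that $s(2-\lambda)<1$. Then all conclusions of Theorem 3.2 hold for Algorithm 4.1.*

*Proof.* Define $z_k,w_k,E_k,\sigma,\delta$ as before. Put $V_k=\sum_i\alpha_k^iU_i$, $e_k=\sum_j\beta_k^j(I-T_j)Ax_k$ and

$$a_k=\sum_{i=1}^p\alpha_k^i\|(I-U_i)z_k\|^2,\qquad b_k=\sum_{j=1}^r\beta_k^j\|(I-T_j)Ax_k\|^2.$$

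Then (3.2) holds with $V_k$ in place of $U_{i(k)}$. By convexity, $\|v_{k+1}\|^2\le a_k$ and $\|e_k\|^2\le b_k$. For $q\in\Gamma$, averaging the inequalities of Lemma 2.2 with the given weights yields

$$\|V_kz_k-q\|^2\le\|z_k-q\|^2-(\tfrac1s-1)a_k,\qquad2t\langle Ax_k-Aq,e_k\rangle\ge b_k.$$

Thus (3.3) holds with $V_k$ and $a_k$ in place of $U_{i(k)}$ and $\|v_{k+1}\|^2$, and (3.4) holds with $b_k$ in place of $\|e_k\|^2$. It follows that

$$E_{k+1}\le E_k-\sigma a_k-\delta b_k.$$

Hence $a_k,b_k\to0$. In particular $v_k\to0$ and $e_k\to0$, and all the consequences drawn from (3.5) remain valid.

Let $x_{k_n}\rightharpoonup\bar x$. Given $i$, choose for large $n$ an index $m_n\in[k_n,k_n+N)$ with $\alpha_{m_n}^i\ge\varepsilon$. Then $z_{m_n}\rightharpoonup\bar x$ and $\|(I-U_i)z_{m_n}\|^2\le a_{m_n}/\varepsilon\to0$, so $\bar x\in F(U_i)$. Given $j$, choose instead $m_n\in[k_n,k_n+N)$ with $\beta_{m_n}^j\ge\varepsilon$. Then $Ax_{m_n}\rightharpoonup A\bar x$ and $\|(I-T_j)Ax_{m_n}\|^2\le b_{m_n}/\varepsilon\to0$, so $A\bar x\in F(T_j)$. Thus $\omega_w(x_k)\subset\Gamma$, and the last paragraph of the proof of Theorem 3.2 applies. $\square$

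**Corollary 4.3.** *Suppose that (1.1) has a solution, that (A3) holds with $t=\frac12$, and that (A4) holds. With $U_i=P_{C_i}$ and $T_j=P_{Q_j}$, the sequence $\{x_k\}$ of Algorithm 4.1 converges weakly to a solution of (1.1), and $x_{k+1}-x_k\to0$, $Ax_{k+1}-Ax_k\to0$.*

**Remark 4.4.** Condition (A4) holds with $N=\max\{p,r\}$ for each of the following choices of weights:

- $\beta_k^{j(k)}=1$ for all $k$, and $\liminf_k\alpha_k^i>0$ for all $i$;
- $\alpha_k^{i(k)}=1$ for all $k$, and $\liminf_k\beta_k^j>0$ for all $j$.

These choices give Algorithms 4.1 and 4.3 of [11], respectively. Hence Theorem 4.2 contains Theorems 4.2 and 4.4 of that paper, and Corollary 4.3 contains its Corollaries 4.5 and 4.6.
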